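# Long Steps in the Gradient-Projection Algorithm When the Objective Is Given Only on the Constraint Set

Claude

*Autonomous unpublished manuscript*

We study the gradient-projection algorithm (GPA) for an objective that is assumed to be convex with $L$-Lipschitz gradient only on the constraint set. For steps below $2/L$, the usual convergence theory is the same as for objectives given on the whole space. We show that this is no longer so for longer steps. We construct a problem in $\ell^2$ on which the silver step sizes, known to accelerate the GPA for globally smooth objectives, make the iterates and the objective values grow exponentially, although every iterate is an interior point of the constraint set. Periodic silver steps can likewise make a hybrid steepest-descent iteration diverge. We then construct, for each $n\ge2$, a different list of $n$ predetermined steps whose error is at most $45L\|x_0-x^*\|^2n^{-\log_2(1+\sqrt2)}$ on every problem of the class that has a minimizer $x^*$. Thus the silver rate remains attainable, while the silver schedule fails.

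## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. We write $\mathcal F_L(C)$ for the class of convex functions $f:C\to\mathbf R$ that are differentiable relative to $C$, with an $L$-Lipschitz gradient $\nabla f:C\to H$. Nothing is assumed outside $C$. For the convex minimization problem (CMP)

$$\text{minimize }\{f(x):x\in C\},\tag{1}$$

the GPA with normalized steps $\theta_t>0$ starts from $x_0\in C$ and sets

$$x_t=P_C\Big(x_{t-1}-\frac{\theta_t}{L}\nabla f(x_{t-1})\Big),\qquad t\ge1.\tag{2}$$

Xu [2] analyzed (2) using the fact that each step is an averaged mapping when $\theta_t<2$. In [1, Theorems 19 and 20], this approach is built into a hybrid steepest-descent scheme for triple hierarchical variational inequalities. There the objective is taken in $\mathcal F_L(C)$, and the normalized steps tend to $2$, where the averaged mapping approach ends.

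For objectives defined on the whole space, much longer steps have since proved useful. Put $\rho=1+\sqrt2$ and $p=\log_2\rho=1.2715\ldots$, and let $\nu(t)$ be the exponent of $2$ in the integer $t$. Altschuler and Parrilo [3] introduced the *silver steps*

$$h_t=1+\rho^{\nu(t)-1},\qquad t\ge1,\tag{3}$$

and obtained the rate $O(n^{-p})$ without constraints. Bok and Altschuler extended this to the GPA.

**Theorem BA** (see [4]). *Let $f\in\mathcal F_L(\mathbf R^d)$, let $C\subset\mathbf R^d$ be closed and convex, and let $x^*$ solve CMP (1). If $\theta_t=h_t$ and $n=2^k-1$, then $f(x_n)-f(x^*)\le c_0L\|x_0-x^*\|^2n^{-p}$, where $c_0$ is an absolute constant.*

Recent lower bounds [5–7], the sharpest being that of Jeong and Hong [7], show that the silver rate is optimal for predetermined steps, already without constraints.

The proofs in [3, 4], and the concatenation arguments of [8, 9], depend on the inequality

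$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.\tag{4}$$

Drori [10] showed that (4) can fail for a smooth convex function on an open convex subset, and suggested that this larger class may call for methods of its own. His example does not decide whether the convergence of the GPA is affected. Since (2) never evaluates the gradient outside $C$, one might expect that it is not. This leads to the following question about improving the gradient-projection part of [1].

**Problem 1.** Suppose only that $f\in\mathcal F_L(C)$. Do the silver steps still solve CMP (1)? If not, what rate can predetermined steps achieve?

In Section 3 we show that the silver steps can diverge exponentially, with or without a hybrid steepest-descent correction. In Section 4 we attain the rate $O(n^{-p})$ on all of $\mathcal F_L(C)$, without a logarithmic loss, by following each long step with a run of short ones.

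## 2. Preliminaries

We put $\eta=1/\rho=\sqrt2-1$, so that $1+\eta=\rho-1=\sqrt2$ and $\rho+1=\sqrt2\rho$. For $x,y\in C$, let

$$D(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,\qquad R(x)=d\big(0,\nabla f(x)+N_C(x)\big),$$

where $N_C$ is the normal cone and $d$ denotes distance. Unlike (4), inverse-strong monotonicity survives on $C$.

**Lemma 1.** *Let $f\in\mathcal F_L(C)$ and let $H_0$ be the closed span of $C-C$. Replacing $\nabla f$ by $P_{H_0}\nabla f$ leaves (2), $D$ and $R$ unchanged. After this replacement,*

$$\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle,\qquad x,y\in C.\tag{5}$$

*Proof.* For $v\perp H_0$ we have $P_C(x+v)=P_Cx$ and $N_C(x)+v=N_C(x)$. This gives the first assertion.

By the Baillon–Haddad theorem for open sets [11], (5) holds for a convex function with $L$-Lipschitz gradient on an open convex set. Apply this in the relative interior of a polytope $S\subset C$ containing $x,y$. By continuity, (5) holds with the gradient difference projected onto $\operatorname{span}(S-S)$. Now take the supremum over $S$. ∎

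We also use two standard facts.

**Lemma 2.**

(i) *For a nonempty closed convex set $K$, the function $\omega_K(x)=\frac12\|x\|^2-\frac12d(x,K)^2$ has gradient $P_K$. Both $P_K$ and $I-P_K$ are monotone and nonexpansive.*

(ii) *A mapping on a convex set is monotone and nonexpansive if every segment in the set can be cut into finitely many closed segments on which it has these properties.*

**Lemma 3.** *Let $\sigma(n)$ be the sum of the binary digits of $n$. Then*

$$\sum_{t=1}^{2^k-1}h_t=\rho^k-1,\qquad\prod_{t=1}^n(1-h_t)=(-1)^n\rho^{-\sigma(n)}.\tag{6}$$

*If $2^k$ divides $n$, then $h_{n+t}=h_t$ for $1\le t<2^k$.*

*Proof.* The last assertion is clear from (3). The first identity follows by induction from $\rho^2=2\rho+1$. The second follows from $\sum_{t\le n}\nu(t)=n-\sigma(n)$. ∎

We next prepare a planar function that is the source of the divergence. For small $\varepsilon>0$, set

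$$\xi=\Big(-2\varepsilon,\,-\eta-\frac{\eta\varepsilon}{\sqrt2}\Big),\qquad G=\frac{(1,0)-\xi}{\sqrt2},\qquad z=(1,0)-G=\frac{(\eta,0)+\xi}{\sqrt2},$$

and let $\Pi=\{y:\langle z,y-G\rangle\le0\}$. Thus $P_\Pi(1,0)=G$.

In the coordinates $y=\xi+\varepsilon u$, this half-plane becomes $\Pi_\varepsilon=(\Pi-\xi)/\varepsilon$. Its outer unit normal $\mathbf n=z/\|z\|$ tends to $(1,-1)/\sqrt2$ as $\varepsilon\to0$. Moreover, $\|z\|\to\eta$ and

$$\langle z,\xi-G\rangle=\frac\rho2\big(\|\xi\|^2-\eta^2\big)=\frac{\eta\varepsilon}{\sqrt2}+O(\varepsilon^2).$$

Hence the coefficients defining $\Pi_\varepsilon$ converge, and the limiting half-plane is

$$\{u:u_1-u_2+1\le0\}.\tag{7}$$

Finally, put

$$W=\Big\{u:u_2-\tfrac25u_1>-\tfrac1{10},\ \ u_2+12u_1>-\tfrac1{10}\Big\},\qquad w=-\big(1,\tfrac1{10}\big),\qquad\ell(u)=u_1+\tfrac1{10}u_2.$$

The form $\ell$ is positive on the two edge directions $(5,2)$ and $(-1,12)$ of $W$. Therefore $W\cap\{\ell\le20\}$ is bounded.

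**Lemma 4.** *For all small $\varepsilon>0$ there is a $C^1$ function $\psi:W\to\mathbf R$ such that*

(i) *$I-\nabla\psi$ is monotone and nonexpansive;*

(ii) *$\nabla\psi(0)=w$;*

(iii) *$\psi(u)=\frac12d(u,\Pi_\varepsilon)^2$ whenever $u\in W$ and $\ell(u)\ge19$.*

*Proof.* Let $v$ be the point of $\partial\Pi_\varepsilon$ nearest to $(12,13)$, and let $b=6\sqrt2\,\mathbf n$. By (7), $v\to(12,13)$ and $b\to(6,-6)$. Let $Z$ be the triangle with vertices $0,b,w$, and define

$$\psi(u)=\omega_Z(u-v)+\tfrac12\langle\mathbf n,u-v-b\rangle_+^2.$$

Consider the cone

$$\{u:\langle b,u-v-b\rangle\ge0,\ \langle b-w,u-v-b\rangle\le0\}.$$

Its vertex tends to $(18,7)$, and its generating directions tend to $(-1,-1)$ and $(-5.9,-7)$. The form $u_2-\frac25u_1$ equals $-\frac15$ at the limiting vertex and is negative on both directions. So the cone misses $W$ for small $\varepsilon$.

It follows that $P_Z(u-v)=b$ on $W^+=W\cap\{\langle\mathbf n,u-v-b\rangle\ge0\}$. There $\psi(u)=\frac12\langle\mathbf n,u-v\rangle^2$. On $W^-=W\cap\{\langle\mathbf n,u-v-b\rangle\le0\}$ we have $\nabla\psi(u)=P_Z(u-v)$. Lemma 2 gives (i).

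The origin lies in $W^-$, and

$$\langle-v-w,\,-w\rangle\to-12.29,\qquad\langle-v-w,\,b-w\rangle\to-0.89.$$

Thus $P_Z(-v)=w$, which is (ii).

Assertion (iii) has already been shown on $W^+$. For $u\in W^-$ with $\ell(u)\ge19$, put $y=u-v$ and $\bar y=\langle\mathbf n,y\rangle_+\mathbf n\in[0,b]$. Then $\langle y-\bar y,\bar y\rangle=0$ and $\langle y-\bar y,b\rangle\le0$. Also,

$$\langle y-\bar y,w\rangle\le-19+\ell(v+b)<0,$$

because $\ell(b)>0$ and $\ell(v+b)\to18.7$. Hence $P_Zy=\bar y$ and $\psi(u)=\frac12\|\bar y\|^2$, as required. ∎

## 3. Divergence of the Silver Steps for the GPA and Its Hybrid Form

In this section $L=1$ and $H=\ell^2$, with orthonormal basis $e_0,e_1,\dots$ and coordinates $x^{(i)}$.

**Theorem 5.** *There exist an open convex set $O\subset\ell^2$, a convex function $f:O\to\mathbf R$ with $1$-Lipschitz gradient, a closed convex set $C\subset O$, and constants $c>0$, $q>1$ with the following properties.*

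(i) *The origin is an interior point of $C$ and is the unique minimizer of $f$.*

(ii) *All iterates of (2) with $x_0=e_0$ and $\theta_t=h_t$ are interior points of $C$.*

(iii) *For every $n\ge0$, $\|x_n\|\ge cq^n$ and $f(x_n)-f(0)\ge cq^n$.*

*For each $n$, the same first $n$ iterates and objective values occur for a problem on a compact convex set in a finite-dimensional space.*

The hybrid steepest-descent correction used in [1] multiplies a point by $1-s$ when the viscosity mapping is zero and the scaled strongly monotone operator is the identity. The weights $s$ there lie in $(0,\frac12)$. No choice of such weights prevents divergence.

**Theorem 6.** *There is an integer $M$ with the following property. Let $\mathcal T$ denote $2^M$ consecutive steps of (2) with sizes $h_1,\dots,h_{2^M}$. For every sequence $\{s_r\}\subset[0,\frac12]$, there are $C\subset\ell^2$ and $f\in\mathcal F_1(C)$, with unique minimizer $0$, such that*

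$$z_0=e_0,\qquad z_{r+1}=(1-s_r)\mathcal Tz_r$$

*defines a sequence in $C$ with $\|z_r\|\ge2^r$.*

*Proof of Theorems 5 and 6.* We first prescribe the iterates and their gradients, and then construct $f$. The construction depends on a sequence $\lambda_r\ge\frac12$, specified in Step 7. All smallness requirements on $\varepsilon$, and all constants in $O(\varepsilon)$, are absolute. In particular, they do not depend on the integer $m$ chosen in Step 2.

**Step 1.** *We define three kinds of planar blocks.*

A block of level $k\ge2$ and size $a>0$ consists of points $y_t\in\mathbf R^2$ and vectors $g_t\in\mathbf R^2$, for $0\le t<2^k$, with

$$y_0=(a,0),\qquad y_t=y_{t-1}-h_tg_{t-1}.$$

It also carries a convex set

$$Q=[(0,-B),(U,V)]+\big((-\infty,0]\times[0,\infty)\big),\qquad B,U,V>0.\tag{8}$$

Let $(\beta,0)$ be the point where the segment in (8) crosses the horizontal axis. Membership in $Q$ is preserved by decreasing the first coordinate or increasing the second.

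*Slow block.* Take $B=\rho^{-k}a$ and $(U,V)=(\rho B,B)/\sqrt2$, so that $\beta=B$. Let $g_t=(U,V)$ for $t<2^{k-1}$, and $g_t=(0,-B)$ afterwards.

By (6), in the first half we have, for some $1\le\zeta\le\rho^{k-1}$,

$$y_t-g_t=(a,0)-\zeta(U,V)=(a-\zeta\rho B)(1,0)+\zeta V(1,-1).$$

This is an outer normal to $Q$ at $(U,V)$. In the second half, $y_t$ moves along the vertical axis from $(0,-\rho^{k-1}B)$ to $(0,-B)$.

*Fast block.* Take $B=\eta a$ and $(U,V)=(\rho B,B)/\sqrt2$, so again $\beta=B$. Let $g_0=(U,V)$, and $g_t=y_t$ for $t\ge1$. Then $y_0-g_0=V(1,-1)$, and

$$y_t=\big(0,(-1)^t\rho^{-\sigma(t)}a\big),\qquad t\ge1.$$

*Gaining block.* Take $(U,V)=aG$, and choose $B$ so that $(0,-B)\in a\,\partial\Pi$. Then $B$ and $\beta$ both equal $(\eta+O(\varepsilon))a$. Let

$$g_0=aG,\qquad g_1=a(\xi-\varepsilon w),\qquad g_t=y_t\quad(t\ge2).$$

We call $y_1=a\xi$ the *corner* of the block. Since $h_2=2$, we get $y_2=a(2\varepsilon w-\xi)=(0,\gamma\eta a)$, where

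$$\gamma=1+\Big(\frac1{\sqrt2}-\frac\rho5\Big)\varepsilon>1.$$

Thus, for $t\ge2$, the points are $\gamma$ times those of a fast block.

In all three cases, except at a corner, $g_t=P_Qy_t$ and $g_t$ has nonnegative first coordinate. Furthermore,

$$y_{2^k-1}=g_{2^k-1}=(0,-\rho^{-k}a),\tag{9}$$

with an additional factor $\gamma$ for a gaining block.

**Step 2.** *We assemble the blocks into a trajectory.*

Choose $m\ge3$ so large that $\Lambda:=\gamma^{m-2}/(4\rho)\ge4$, and put $M=4m+4$. A *cycle* consists of the following $J=4m+1$ blocks.

- First come $3m+1$ slow blocks. Their levels are the elements of $\{4,\dots,M-1\}\setminus\{8,12,\dots,4m\}$ in decreasing order.
- Then come $m$ blocks of levels $4,8,\dots,4m$. The first and last are fast, and the other $m-2$ are gaining.

The lengths $2^k$ sum to $2^M$. Cycle $r\ge0$ starts at time $r2^M$. Binary addition shows that each block of level $k$ starts at a multiple of $2^k$, so Lemma 3 applies to its internal steps. It also shows that the following block starts at a time $t$ with $\nu(t)=k$ after a slow block, and with $\nu(t)=k+4$ after any other block except the last.

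Put $o=r(J+1)$ and number the blocks of cycle $r$ by $i=o+1,\dots,o+J$. Place block $i$ in the plane of $e_i,e_{i+1}$, and give its data the subscript $i$. Its size is determined by

$$A_0=1,\qquad A_{r+1}=\lambda_r\Lambda A_r\ge2A_r,\qquad a_{o+1}=A_r/4,$$

and, within a cycle, by

$$\frac{a_{i+1}}{a_i}=\rho^{-1},\quad\rho^3,\quad\gamma\rho^3\qquad\text{for block $i$ slow, fast, gaining, respectively.}\tag{10}$$

By (3) and (9), the silver step joining two blocks of a cycle leads exactly to $a_{i+1}e_{i+1}$. Also, $\rho^3a_{o+J}=\Lambda A_r$. Hence the last point of the cycle and its prescribed gradient both equal

$$-\rho^{1-M}\Lambda A_r\,e_{o+J+1}.\tag{11}$$

We make one change. Let $y$ be the second point of block $o+1$, so that $\|y\|\le A_r/4$. Replace the first point of that block by $A_re_o$, with prescribed gradient

$$\hat g_r=\frac{A_re_o-y}{\sqrt2}=\frac{A_r}{\sqrt2}e_o+\Big(U_{o+1}-\frac{a_{o+1}}{\sqrt2}\Big)e_{o+1}+V_{o+1}e_{o+2}.\tag{12}$$

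The step $h_1=\sqrt2$ still leads to $y$.

**Step 3.** *We realize all gradients except those at the corners by a projection.*

Write $\pi_ix=(x^{(i)},x^{(i+1)})$. For each cycle, with $o$ and $y$ as above, let

$$S_r=\Big\{x:\langle\eta A_re_o+y,x\rangle\le\frac{\eta A_r^2-\|y\|^2}{\sqrt2}\Big\}.$$

Then $P_{S_r}(A_re_o)=\hat g_r$. Define

$$K=\bigcap_rS_r\ \cap\ \bigcap_i\pi_i^{-1}(Q_i).$$

Each prescribed gradient at a noncorner point is the projection of that point onto one of these sets. It suffices to show that it belongs to all of them.

Let $i$ and $i+1$ be blocks of the same cycle. The second coordinates of the gradients in block $i$ are at most $\beta_{i+1}$. Indeed, if both blocks are slow, then $V_i<B_i\le B_{i+1}=\beta_{i+1}$. Otherwise these coordinates are at most $\rho^{-3}a_{i+1}$, while $\beta_{i+1}=(\eta+O(\varepsilon))a_{i+1}$. In particular,

$$V_i\le\tfrac12\beta_{i+1}\qquad\text{if block $i+1$ is not slow.}\tag{13}$$

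Together with the nonnegativity of the first coordinates, this verifies the constraints of neighboring blocks. The other block constraints hold because each $Q_i$ contains $0$. By (12), the vectors $\hat g_r$ satisfy all block constraints as well.

The normal defining $S_r$ is supported on coordinates $o,o+1,o+2$ and has norm less than $A_r/2$. The right-hand side exceeds $A_r^2/5$. The restriction to these coordinates of any prescribed gradient other than $\hat g_r$ has norm at most $A_r/4$. So these constraints also hold.

Thus $\nabla\omega_K=P_K$ takes the prescribed value at every noncorner point. The numbers $B_i,\beta_i,A_r$ are bounded away from zero, so $K$ contains a ball about the origin.

**Step 4.** *We define the domain.*

Let $X$ consist of all prescribed points and the rays $[0,\infty)e_{r(J+1)}$. For a gaining block $j$, put

$$u^j(x)=\frac{\pi_jx/a_j-\xi}{\varepsilon}.$$

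Blocks $j-1$ and $j+1$ are fast or gaining. Since $\rho^{-4}<0.03$, $\rho^{-3}<0.1$ and $\rho^{-2}<0.2$, every $x\in X$ other than the corner of block $j$ satisfies

$$\frac{\pi_jx}{a_j}\in\big([-0.03,1]\times\{0\}\big)\cup\big(\{0\}\times[-0.2,\infty)\big),\qquad x^{(j-1)}\le0.1\,a_j.\tag{14}$$

At the corner, $u^j=0$ and $x^{(j-1)}=0$. Since $0.41<\eta<0.415$, it follows for small $\varepsilon$ that, on all of $X$,

$$u_2^j\ge\tfrac25u_1^j,\qquad u_2^j\ge-12u_1^j,\qquad x^{(j-1)}\le\varepsilon a_ju_2^j,\qquad\frac{x^{(j+1)}}{a_j}+\frac{x^{(l+1)}}{a_l}\ge-0.62.$$

Here $l\ne j$ is any other gaining block.

Let $O$ be the open $\delta$-neighborhood of $\operatorname{conv}X$, where $\delta=\varepsilon\inf_ia_i/200>0$. Let $C$ be the closed $\delta/2$-neighborhood. The preceding inequalities are affine, so on $O$ we have

$$u^j(x)\in W,\qquad x^{(j-1)}<\varepsilon a_j(1+u_2^j(x)),\qquad\frac{x^{(j+1)}}{a_j}+\frac{x^{(l+1)}}{a_l}>-0.7.\tag{15}$$

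Define the open caps $E_j=\{x\in O:\ell(u^j(x))<20\}$. Since $W\cap\{\ell\le20\}$ is bounded,

$$\pi_jx/a_j=(0,-\eta)+O(\varepsilon),\qquad x^{(j-1)}\le O(\varepsilon)a_j\qquad(x\in E_j).\tag{16}$$

By (15) and (16), the caps are pairwise disjoint. They form a locally finite family, because $\|x\|\ge a_j/3$ on $E_j$ and $a_j\to\infty$. By (14), the only point of $X$ in $E_j$ is the corner of block $j$.

**Step 5.** *We show that $\omega_K$ splits on each cap.*

Fix $j$, and let $x'$ denote $x$ with coordinates $j,j+1$ deleted. Define a set $K'$ in these remaining coordinates by keeping all constraints of $K$ except those of blocks $j-1,j,j+1$, and adding $x^{(j+2)}\ge-B_{j+1}$. No half-space $S_r$ involves the coordinates $j-1,j,j+1$. We have $K\subset Q_j\times K'$.

Let $x\in E_j$ and let $g$ be its projection onto $Q_j\times K'$. We claim that $g\in K$.

By (16), $\pi_jg$ is within $O(\varepsilon)a_j$ of $(0,-B_j)$. Thus $g^{(j+1)}<0$, which together with $g^{(j+2)}\ge-B_{j+1}$ gives $\pi_{j+1}g\in Q_{j+1}$. By (10), we also have $g^{(j)}\ge-B_{j-1}/2$.

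In $K'$, coordinate $j-1$ occurs only in the constraint of block $j-2$. That constraint remains satisfied if $g^{(j-1)}$ is replaced by any number at least $V_{j-2}$. Since $g$ is a nearest point, (13) and (16) give

$$g^{(j-1)}\le\max\{x^{(j-1)},V_{j-2}\}\le\beta_{j-1}/2.$$

By convexity, $(\beta_{j-1}/2,-B_{j-1}/2)\in Q_{j-1}$. Hence $\pi_{j-1}g\in Q_{j-1}$, proving the claim. Consequently,

$$\omega_K(x)=\tfrac12\|\pi_jx\|^2-\tfrac12d(\pi_jx,Q_j)^2+\omega_{K'}(x'),\qquad x\in E_j.\tag{17}$$

**Step 6.** *We modify $\omega_K$ on the caps.*

Let $f=\omega_K$ on $O\setminus\bigcup_jE_j$, and let

$$f(x)=\tfrac12\|\pi_jx\|^2-\varepsilon^2a_j^2\psi(u^j(x))+\omega_{K'}(x'),\qquad x\in E_j.\tag{18}$$

Suppose that $x\in E_j$ and $\ell(u^j(x))\ge19$. The first inequality defining $W$ gives $u_2^j(x)>7$. By (7), the line of ordinate $-B_j$ corresponds to $u_2=3+o(1)$. Projection onto $a_j\Pi$ does not decrease the second coordinate or increase the first. Therefore the projection of $\pi_jx$ onto $a_j\Pi$ lies in $Q_j$, and

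$$d(\pi_jx,Q_j)=\varepsilon a_j\,d(u^j(x),\Pi_\varepsilon).$$

By Lemma 4(iii), formulas (17) and (18) agree at $x$.

Thus $f=\omega_K$ on the open set $O\setminus\bigcup_j\{\ell(u^j)\le19\}$. This set and the caps cover $O$. On each member of this cover, $\nabla f$ is monotone and nonexpansive, by Lemmas 2(i) and 4(i). Lemma 2(ii) shows that $f$ is convex with $1$-Lipschitz gradient on $O$.

At the corner of block $j$, Lemma 4(ii) gives the gradient $a_j(\xi-\varepsilon w)$ in the plane of the block, and zero in the other coordinates. This is the prescribed value. The other prescribed gradients are unchanged.

**Step 7.** *We conclude.*

Near the origin, $f(x)=\frac12\|x\|^2$. Hence $0$ is the unique minimizer. By convexity, $f(x)\ge r_0\|x\|/2$ whenever $\|x\|\ge r_0$, for every sufficiently small $r_0>0$.

For Theorem 5, take $\lambda_r=\rho^{\nu(r+1)}$. The silver step with index $(r+1)2^M$ sends (11) to $A_{r+1}e_{o+J+1}$, the start of the next cycle. So (2) follows the prescribed trajectory, which lies in the interior of $C$. Up to a shift of coordinates, cycle $r$ is $A_r\ge2^r$ times a fixed finite list of nonzero vectors. This proves (iii) with $q=2^{1/2^M}$.

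For the finite-dimensional assertion, restrict $f$ to the span of the first $n+1$ points and their gradients, and intersect $C$ with a large ball of that space.

For Theorem 6, take $\lambda_r=1-s_r$. The step $h_{2^M}$ sends (11) to $\Lambda A_re_{o+J+1}\in X$. Hence $z_r=A_re_{r(J+1)}$ for all $r$. ∎

## 4. The Silver Rate on the Whole Class

**Theorem 7.** *For every $n\ge2$ there are positive steps $\theta_1,\dots,\theta_n$, depending only on $n$, with the following property. Let $f\in\mathcal F_L(C)$, let $x^*$ solve CMP (1), and let $x_0\in C$. Then, with $T=n^p/90$, the iterates (2) satisfy*

$$\|x_n-x^*\|^2+\frac{2T}{L}\big(f(x_n)-f(x^*)\big)+\frac{T^2}{L^2}R(x_n)^2\le\|x_0-x^*\|^2.\tag{19}$$

*In particular,*

$$f(x_n)-f(x^*)\le\frac{45L\|x_0-x^*\|^2}{n^p},\qquad R(x_n)\le\frac{90L\|x_0-x^*\|}{n^p}.$$

*Proof.* By scaling and Lemma 1, assume that $L=1$ and (5) holds.

Consider a finite list of steps with sum $T$ and first entry $\alpha$. Call it *admissible* if, for every starting point $x\in C$ and every $y\in C$, its output $\bar x$ satisfies

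$$\|\bar x-y\|^2+2T\big(f(\bar x)-f(y)\big)+(T^2+\alpha^3)R(\bar x)^2+2\alpha D(y,x)\le\|x-y\|^2+\alpha^3R(x)^2.\tag{20}$$

**Step 1.** *We estimate one step of arbitrary size.*

For $h>0$ and $a\in C$, put

$$b=P_C(a-h\nabla f(a)),\qquad d=(a-b)/h,\qquad\Delta=\nabla f(a)-\nabla f(b).$$

We have $d-\nabla f(a)\in N_C(b)$, and $\langle s,d\rangle\ge0$ for $s\in N_C(a)$. Hence

$$R(b)\le\|d-\Delta\|,\qquad\|d\|^2\le\langle\nabla f(a),d\rangle\le R(a)\|d\|.\tag{21}$$

Expanding $\langle d-\nabla f(a),y-b\rangle\le0$ gives, for $y\in C$,

$$\|b-y\|^2-\|a-y\|^2+h^2\|d\|^2+2h\big(f(a)-f(y)+D(y,a)\big)\le2h^2\langle\nabla f(a),d\rangle.\tag{22}$$

Together with (21), this yields

$$\|b-y\|^2-\|a-y\|^2+2h\big(f(a)-f(y)\big)\le h^2R(a)^2,\tag{23}$$

$$\|b-y\|^2-\|a-y\|^2+\|a-b\|^2+2h\big(f(a)-f(y)\big)\le2h^2R(a)^2.\tag{24}$$

Our substitute for (4) is

$$R(b)^2\le R(a)^2+2hD(a,b).\tag{25}$$

For $h\le1$, it follows from (21), since (5) gives

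$$\|d\|^2-\|d-\Delta\|^2\ge(2/h-1)\|\Delta\|^2\ge\|\Delta\|^2/h.\tag{26}$$

For $h>1$, put $g(s)=\nabla f(a+s(b-a))$ and $\varphi(s)=\langle g(s)-g(1),a-b\rangle$. The function $\varphi$ is nonnegative and nonincreasing on $[0,1]$, with integral $D(a,b)$. At $s=1/h$, inequality (5) gives

$$\|g(0)-g(s)\|^2\le s\varphi(0)=\langle\Delta,d\rangle,\qquad\|g(s)-g(1)\|^2\le\varphi(s)\le hD(a,b).$$

Thus $\|\Delta\|^2\le2\langle\Delta,d\rangle+2hD(a,b)$, and (25) follows from (21).

**Step 2.** *A single step $h\le1$ is admissible.*

Insert the convexity inequality $f(a)\ge f(b)+h\langle\nabla f(a)-\Delta,d\rangle$ into (22). We obtain

$$\|b-y\|^2-\|a-y\|^2+2h\big(f(b)-f(y)+D(y,a)\big)\le h^2\|\Delta\|^2-h^2\|d-\Delta\|^2.$$

By (21) and (26), the right-hand side is at most $h^3R(a)^2-(h^2+h^3)R(b)^2$. This is (20).

**Step 3.** *We join admissible lists.*

Let $\mathbf h_1,\mathbf h_2$ be admissible, with sums $T_1,T_2$ and first entries $\alpha_1,\alpha_2$. Let $0\le h<T_2$, and put $\mu=(T_1+h)/(T_2-h)$. We claim that $(\mathbf h_1,h,\mathbf h_2)$ is admissible provided that

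$$(1+2\mu)(h^2+\alpha_2^3)=T_1^2+\alpha_1^3,\qquad(1+2\mu)\alpha_2^2h\le\mu.\tag{27}$$

When $h=0$, the middle step is omitted, and (23)–(25) hold trivially.

Let the three parts send $x$ to $a$, $a$ to $b$, and $b$ to $c$. Add (20) for $\mathbf h_2$ at $y=a$ and at $y=c$, and (24) at $y=c$. After dropping the nonnegative term $D(c,b)$, we get

$$2(T_2-h)\big(f(c)-f(a)\big)+2(T_2^2+\alpha_2^3)R(c)^2+2\alpha_2D(a,b)\le2h^2R(a)^2+2\alpha_2^3R(b)^2.$$

Multiply this by $\mu$. For an arbitrary $y\in C$, add (20) for both lists and (23). With $T=T_1+h+T_2$, the result is

$$\begin{aligned}
&\|c-y\|^2+2T\big(f(c)-f(y)\big)+(1+2\mu)(T_2^2+\alpha_2^3)R(c)^2+2\alpha_1D(y,x)\\
&\quad\le\|x-y\|^2+\alpha_1^3R(x)^2\\
&\qquad+(1+2\mu)\big(h^2R(a)^2+\alpha_2^3R(b)^2\big)-(T_1^2+\alpha_1^3)R(a)^2-2\mu\alpha_2D(a,b).
\end{aligned}$$

The last line is nonpositive by (25) and (27). Since $(1+2\mu)(T_2^2-h^2)=T^2-T_1^2$, the coefficient of $R(c)^2$ is $T^2+\alpha_1^3$. This proves the claim.

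**Step 4.** *We construct the lists.*

Start with $\mathbf h^{(0)}=(\frac18)$ and $T_0=\alpha_0=\frac18$. Given $\mathbf h^{(k)}$, with sum $T_k$ and first entry $\alpha_k$, put

$$\tau_k=\sqrt{2(T_k^2-\alpha_k^3)}-T_k.$$

Let $\alpha_{k+1}$ be the positive root $t$ of

$$t^2+t^3=\Big(1+\frac{2t}{2T_k+\tau_k}\Big)\alpha_k^3,\tag{28}$$

and define

$$\mathbf h^{(k+1)}=\big(\alpha_{k+1},\ \mathbf h^{(k)},\ \tau_k,\ \mathbf h^{(k)}\big).$$

Suppose that $\alpha_k\le\min\{\frac18,T_k\}$. Then $\alpha_k^3\le T_k^2/8$, so $0<\tau_k<T_k/2$. Comparing the two sides of (28) at $0$ and $\alpha_k/2$ gives $0<\alpha_{k+1}<\alpha_k/2$. Consequently $2T_k\le T_{k+1}\le3T_k$. By induction these estimates hold for all $k$, and $\alpha_k^2T_k\le8^{-3}$.

For $(\mathbf h^{(k)},\tau_k,\mathbf h^{(k)})$, the equality in (27) reduces to

$$(T_k+\tau_k)\big((T_k+\tau_k)^2-2T_k^2+2\alpha_k^3\big)=0,$$

which holds by definition. The inequality holds because $\mu\ge1$ and $3\alpha_k^2\tau_k\le1$. Prepending $\alpha_{k+1}$ is the case $h=0$ of Step 3, for which (27) is exactly (28). Hence every $\mathbf h^{(k)}$ is admissible.

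The list $\mathbf h^{(k)}$ has $3\cdot2^k-2$ entries. Moreover, $\delta_k:=\alpha_k^3/T_k^2\le32^{-k}/8$ and $T_{k+1}\ge\rho(1-\delta_k)T_k$. Therefore

$$T_k\ge\frac{\rho^k}{8}\Big(1-\sum_{i\ge0}\delta_i\Big)\ge\frac{27}{248}\rho^k.\tag{29}$$

**Step 5.** *We conclude.*

Given $n\ge2$, take the largest $k$ with $3\cdot2^k-2<n$. Perform $n-(3\cdot2^k-2)$ steps of size $1$, followed by $\mathbf h^{(k)}$.

For a unit step from $a$ to $b$, put $u=\nabla f(a)-\nabla f(x^*)$. Firm nonexpansiveness of $I-\nabla f$ and $P_C$ gives

$$\|b-x^*\|^2\le\|a-x^*\|^2-\|u\|^2-\|a-b-u\|^2\le\|a-x^*\|^2-\tfrac12\|a-b\|^2.$$

By (21) and (26), $R(b)\le\|a-b\|$. So the point $x$ reached after the unit steps satisfies

$$\|x-x^*\|^2+\alpha_k^3R(x)^2\le\|x_0-x^*\|^2.$$

Now (20) gives (19) with $T_k$ in place of $T$. Finally, $n<6\cdot2^k$ and $6^p<9.77$, so (29) yields $T_k\ge n^p/90$. ∎

**Remark 8.** The results are related to earlier work as follows.

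(a) Drori [10] showed that (4) and extension with the same Lipschitz constant can fail. Theorem 5 shows that the difference between the two function classes can turn an optimal convergence rate into exponential divergence. Thus Theorem BA cannot be transferred to the hypothesis on $f$ used in [1], even when the projection is never active.

(b) Theorem 7 obtains the order of Theorem BA in any Hilbert space, with no assumption on $f$ outside $C$. The class includes the unconstrained problems, so the lower bounds of [5–7] apply to it. Those bounds are not used in our proofs.

(c) Realizing a prescribed trajectory with piecewise constant gradients through a Moreau envelope is a known lower-bound technique; see [5]. The additional ingredient in Section 3 is the local modification of Lemma 4, together with an arrangement that accumulates its gain. The joining of lists in Section 4 adapts the recursive gluing of [3] and the concatenations of [8, 9]. Inequality (25), the terms involving $\alpha$ in (20), and the short steps (28) allow it to work without (4).

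**Remark 9.** The constant $q$ in Theorem 5 is extremely close to $1$, and the dimension of the finite examples grows with $n$. We do not decide whether multiplying all silver steps by a sufficiently small constant restores their rate on $\mathcal F_L(C)$. The steps in Theorem 7 depend on the horizon, and its constants are not optimized. Our results concern the minimization and steepest-descent parts of the scheme in [1], not its other constraints.
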